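\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Mcert}{M_{\mathrm{cert}}}
\newcommand{\Mfilt}{M_{\mathrm{filt}}}
\newcommand{\Mcont}{M_{\mathrm{cont}}}

\title{Counting the Barrier Certificates That a Robot Team Needs among Humans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety filters built from control barrier functions lose their guarantee when their constraints conflict.
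We ask whether any choice of barriers removes the conflicts of a robot team among humans who ignore it.
We require only that the states be certified in which the robots are at rest, far from each other and from the humans, who start far apart at given positions.
Call a path of keep-out constraints that runs from one human through robots to another human a \emph{jamming chain} if the two humans can come closer than the sum of its keep-outs.
Let $\nu$ be the largest number of jamming chains that share no robot.
We prove that at least $1+\nu$ barrier certificates are needed to cover these states, however strong the robots are and however many of them each barrier involves.
The same bound holds for filters with convex input sets and closed graph, and for the domains of continuity of any safe controller.
For sufficiently agile double integrators in an unbounded workspace of dimension at least two, with humans of bounded speed and a sufficiently separated start, we construct exactly $1+\nu$ certificates, provided that no chain is exactly at its threshold.
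If no chain jams, the single certificate consists of pairwise barriers and speed limits, and one local quadratic program per robot, which is always feasible, keeps the team in its safe set.
In this setting, therefore, pairwise barriers succeed whenever any barrier family does, and $N$ robots among two humans who may meet need exactly $N+1$ certificates.
\end{abstract}

\section{Introduction}\label{sec:intro}

A robot team that shares a floor with people must respect keep-out distances between robots, between robots and people, and around restricted zones.
A common way to enforce them is a safety filter based on control barrier functions (CBFs), which projects a nominal command onto the inputs that satisfy one inequality per barrier \citep{ames2017,wang2017}.
The filter is safe as long as these inequalities have a common solution.
A family of barriers for which they always do is a \emph{certificate}.

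\citet{wu2026} compile the keep-outs of a heterogeneous team from an ontology, which removes missing constraints and overestimated braking capabilities.
Their filter still violates safety in 20--70\,\% of their warehouse episodes, and each violation follows a conflict between inequalities.
With a chain of robots on a line, they prove that their pairwise braking barriers are not a certificate, and they name verified certificates as a next step.
This leaves open whether a certificate exists at all.
One could try more conservative barriers, barriers that involve many robots, learned barriers \citep{zhang2025} or stronger robots.

We show that the answer is governed by the graph of keep-outs.
We ask a certificate to contain only the states in which the robots are at rest and far from everything.
For one robot, these states include a circle of positions around one human.
A continuous closed loop deforms this circle without breaking it, so one of its points is caught when a second human walks up to the first.
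For a team, a product of spheres replaces the circle, and some start leads to a straight chain of robots between the two humans.
A single certificate is thus impossible as soon as one chain of keep-outs is longer than the smallest gap between its ends.
Several certificates can share the starts, with a supervisor that selects one and remembers the choice.
Our main result determines how many are needed.

We prove the following for a separated start (Assumption~\ref{ass:start}) in $\R^d$, $d\ge2$.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item At least $1+\nu$ certificates are needed, where $\nu$ is the largest number of jamming chains without a common robot (Theorem~\ref{thm:main}, part~1). This holds for general control-affine dynamics and for nonsmooth barriers of any number of robots. It extends to convex filters and to the continuity domains of arbitrary controllers.
\item For sufficiently agile double integrators and a sufficiently separated start, $1+\nu$ explicit certificates suffice, provided that no chain is exactly at its threshold (Theorem~\ref{thm:main}, parts~2 and~3). Every start under consideration can then be kept safe, so the obstruction lies in the form of the controller.
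\item If every chain fits with a margin and the robots are agile enough for that margin, pairwise barriers with speed limits form a certificate. A decentralized filter with one quadratic program (QP) per robot then never has a conflict (Theorem~\ref{thm:pair}). Away from the threshold, pairwise barriers for agile robots thus work whenever any convex filter does (Corollary~\ref{cor:complete}).
\end{enumerate}

\section{Related Work}\label{sec:related}

\paragraph{Feasibility of multi-robot filters.}
For cooperating robots, braking or backup maneuvers give filters that are always feasible \citep{wang2017,chen2021}.
\citet{tan2022} check the compatibility of given barriers, and \citet{sah2026} give an exact test at a given state.
Barriers have been composed through generalized gradients \citep{glotfelter2017} and smooth approximations \citep{molnar2023}, and learned on graphs \citep{zhang2025}.
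These results, and the negative results of \citet{wu2026}, concern particular families.
Our lower bound quantifies over all families.
We take the keep-out model, the notion of joint validity and the use of chains from \citet{wu2026}.
Their chain starts in a state from which a collision is unavoidable, whereas ours is reached from rest at an arbitrarily large separation.

\paragraph{Topological obstructions to safety.}
\citet{kvalheim2022} and \citet{desa2026} derive Brockett-type necessary conditions for a prescribed compact safe set with nonzero Euler characteristic.
We leave the safe set free and prove a matching sufficient condition.
That continuity defeats a choice between two escapes is Buridan's principle \citep{lamport2012}, and our lower bound for one robot is an argument of this kind.
\citet{bollobas2012} use Brouwer's theorem to show that a man in a disc has no continuous winning strategy against a lion.
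Without continuity, a faster evader escapes any finite number of pursuers \citep{chernousko1976}.

\paragraph{Counting continuous rules.}
Topological complexity counts the continuous rules of a motion planner \citep{farber2003}.
It has been computed for point robots among point obstacles that move along known paths \citep{farber2007} or are given as parameters \citep{cohen2021}.
There the obstruction comes from the goal configuration.
We have no goal, and our count depends on the sizes of the keep-outs.
Chains of touching discs, and the tori that detect them, are standard tools for hard-disc configuration spaces \citep{baryshnikov2014,alpert2021}.
We adapt them to keep-out graphs with moving ends and combine them with the cup-product bound of \citet{schwarz1966}.
To our knowledge, neither the existence criterion nor the exact number of certificates was known.

\section{Problem Setting}\label{sec:problem}

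\paragraph{Robots and uncontrolled entities.}
The workspace is $\R^d$ with $d\ge2$.
The robots $\I=\{1,\dots,N\}$ have a joint state $x\in\R^m$ with
\begin{equation}\label{eq:dyn}
\dot x=f(x)+g(x)u,\qquad u\in U,
\end{equation}
where $U$ is compact and convex, and $f,g$ are locally Lipschitz with at most linear growth.
The state may include internal variables of a controller.
The configuration $p=(p_i)_{i\in\I}\in(\R^d)^N$ is a continuous function of $x$, and a continuous map assigns to each $p$ a \emph{rest state} $x^0(p)$ with configuration $p$.
For double integrators, $\dot p_i=v_i$, $\dot v_i=u_i\in U_i$, $U=\prod_iU_i$ and $x^0(p)=(p,0)$.

The set $\E$ consists of $n\ge2$ uncontrolled \emph{entities}, which are humans or centers of zones.
A \emph{behavior} is a trajectory $y(t)=(y_a(t))_{a\in\E}$, $t\ge0$, that starts at rest at a given configuration $y^0$ and in which each $\dot y_a$ is $\bar a_h$-Lipschitz with $\|\dot y_a\|\le\bar v$, where $\bar v>0$.
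We fix an arbitrary nonempty set $\Y$ of behaviors, which can express that zones are static or that humans keep some distance from each other.
We write $\zeta=(y,\dot y)$ and $z=(x,\zeta)$, and $\Z$ is the closure of the set of values of $\zeta$ along the behaviors in $\Y$.

\paragraph{Keep-out graph.}
The specification is a finite, nonempty set of \emph{links} on the vertices $\I\cup\E$.
Each link joins two distinct vertices, at least one of them a robot, and parallel links are allowed.
A link $k$ oriented from $a$ to $b$ has a keep-out $D_k>0$, an offset $o_k\in\R^d$ and the link vector
\[
\Delta_k(p)=p_b-p_a+o_k ,
\]
where $p_a=y_a$ for an entity.
Reversing the orientation negates $o_k$ and $\Delta_k$.
A state is \emph{safe} if $\|\Delta_k(p)\|\ge D_k$ for all $k$.
The ontology of \citet{wu2026} yields such a graph for every team with a fixed assignment of payloads, and the offsets describe where the payloads sit.

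\paragraph{Chains.}
A \emph{chain} $P$ is a path of $\ell+1$ links through vertices $a,i_1,\dots,i_\ell,b$, where $a\ne b$ are entities and $i_1,\dots,i_\ell$ are $\ell\ge1$ distinct robots.
Orient its links from $a$ to $b$ and let $o_P$ be the sum of their offsets, so that
\begin{equation}\label{eq:sum}
\sum_{k\in P}\Delta_k(p)=y_b-y_a+o_P .
\end{equation}
The \emph{length} of $P$ and the smallest \emph{gap} available to it are
\[
\Lambda_P=\sum_{k\in P}D_k,\qquad L_P=\inf_{y\in\Y,\ t\ge0}\|y_b(t)-y_a(t)+o_P\| .
\]

\begin{definition}[Jamming]\label{def:jam}
For $\delta\ge0$, a chain with $\ell$ robots is \emph{$\delta$-jamming} if $L_P<\Lambda_P+(\ell+1)\delta$.
It is \emph{jamming} if $L_P<\Lambda_P$ and \emph{tight} if $L_P=\Lambda_P$.
Let $\nu_\delta$ be the largest number of $\delta$-jamming chains no two of which share a robot, and let $\nu=\nu_0$.
\end{definition}

There are finitely many chains, so $\nu_\delta=\nu$ for all small $\delta$ if no chain is tight.

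\paragraph{Certificates and filters.}
The first definition is the joint validity of \citet{wu2026}, imposed on the set where the barriers are positive and extended to Lipschitz barriers.
Here $\partial h$ is the generalized gradient \citep{clarke1983}, which is $\{\nabla h\}$ for a $C^1$ function.

\begin{definition}[Certificate]\label{def:cert}
Let $\mathcal F$ be a finite family of continuous functions of $z$ that are locally Lipschitz on $\{z:h(z)>0\ \forall h\in\mathcal F\}$, and let $\X$ be the part of this set with $\zeta\in\Z$.
Let $\alpha$ be locally Lipschitz on $[0,\infty)$ and positive except for $\alpha(0)=0$.
The family is a \emph{certificate} if every $z\in\X$ is safe and admits an input $u\in U$ with
\begin{equation}\label{eq:cbf}
\xi^\top\big(f(x)+g(x)u,\ \dot y,\ \ddot y\big)\ge-\alpha(h(z))
\end{equation}
for all $h\in\mathcal F$, all $\xi\in\partial h(z)$ and all accelerations with $\|\ddot y_a\|\le\bar a_h$.
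It \emph{certifies} $p$ if $(x^0(p),y^0,0)\in\X$.
\end{definition}

\begin{definition}[Convex filter]\label{def:filter}
A \emph{convex filter} assigns to each $z\in\R^m\times\Z$ a nonempty convex set $K(z)\subseteq U$, such that the graph of $K$ is closed.
Its trajectories are the solutions of \eqref{eq:dyn} with $u(t)\in K(z(t))$ almost everywhere.
It \emph{protects} $p$ if all its trajectories from $x^0(p)$ are safe under all behaviors in $\Y$.
\end{definition}

A map with these properties on a relatively open set becomes a convex filter when it is extended by $K=U$.
Examples are a continuous policy, the Krasovskii regularization of a discontinuous one, and the feasible set of a centralized or per-agent QP with continuous coefficients, on any open set where the QP is feasible.
Constraints may be switched on by open conditions, such as a distance below a sensing radius.

\begin{definition}[Continuously safe set]\label{def:cont}
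A set $A$ of configurations is \emph{continuously safe} if for each behavior in $\Y$ there is a continuous map $\Gamma:A\times[0,\infty)\to(\R^d)^N$ with $\Gamma(p,0)=p$ such that every $\Gamma(p,t)$ is safe at time $t$.
\end{definition}

This notion involves no dynamics.
Any set of starts on which a safe controller produces motions that depend continuously on the start is continuously safe.
The controller may be sampled, recurrent or hybrid, and it may know the future of the humans.

\paragraph{Objective.}
Let $Q_\rho$ be the set of configurations in which every robot is at distance at least $\rho$ from every other robot and from every $y_a^0$.
We use the constants
\begin{equation}\label{eq:const}
\rho_0=\max_k\,(2D_k+\|o_k\|),\qquad B=(N+1)\rho_0,\qquad \kappa=n^2+2 .
\end{equation}

\begin{assumption}[Separated start]\label{ass:start}
We have $\rho\ge\rho_0$, and $\|y_a^0-y_b^0\|\ge(2N+1)\rho$ for all entities $a\ne b$.
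\end{assumption}

Let $\Mcert$ be the least number of certificates such that each $p\in Q_\rho$ is certified by one of them.
Define $\Mfilt$ in the same way with convex filters, and let $\Mcont$ be the least number of continuously safe sets that cover $Q_\rho$.
Each number is infinite if no finite cover exists.
The usual design goal, one conflict-free family of barriers, is $\Mcert=1$.

\section{Compiling the Keep-Out Graph into Certificates}\label{sec:method}

In this section the robots are double integrators.
Fix a margin $0<\delta\le\min_kD_k$ and a speed $V\ge\bar v$, and set $\tau=\delta/(4V)$ and $\alpha(h)=h/\tau$.

\subsection{Pairwise barriers}
Let $q_i=p_i+\tau v_i$ be the look-ahead point of robot $i$, and let $q_a=y_a$ for an entity.
The \emph{pairwise family} has one barrier per link and one speed barrier per robot,
\begin{equation}\label{eq:pair}
h_k=\|\Delta_k(q)\|-D_k-\delta/2,\qquad h_i^{\mathrm v}=V^2-\|v_i\|^2 .
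\end{equation}
Since $\dot q_i=v_i+\tau u_i$, all of them have relative degree one.

\subsection{Per-agent filter}
Splitting each link inequality between its two robots can create conflicts that the joint problem does not have \citep{wu2026}.
We add the link gradients instead, as in a potential field \citep{khatib1986}.
Let $\varphi:(0,\infty)\to[0,\infty)$ be smooth, zero on $[\delta/2,\infty)$, and such that $\varphi(h)\to\infty$ as $h\downarrow0$.
Set $\Phi=\sum_k\varphi(h_k)$ and $F_i=-\nabla_{q_i}\Phi$.
Robot $i$ solves
\begin{equation}\label{eq:qp}
\min_{u_i\in U_i}\|u_i-u_i^{\mathrm{nom}}\|^2\quad\text{s.t.}\quad
F_i^\top(v_i+\tau u_i)\ge\bar v\|F_i\|-1/\tau,\qquad 2v_i^\top u_i\le h_i^{\mathrm v}/\tau .
\end{equation}
While all speeds are below $V$, it needs only its own state and those of its neighbors along links with $\|\Delta_k(p)\|<D_k+3\delta/2$.

\subsection{Chain barriers}
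When chains jam, each certificate keeps one robot of every $\delta$-jamming chain outside a slab that contains all entities.
Different certificates use different slabs, which overlap only near the entities at the start.

\begin{lemma}[Slabs]\label{lem:slab}
Let Assumption~\ref{ass:start} hold with $\rho\ge32N\kappa B$.
There are a unit vector $e$ and smooth functions $\psi_0,\dots,\psi_N:\R^d\to\R$ with the following properties.
\begin{enumerate}
\item Each $\psi_j$ is $\kappa$-Lipschitz, $e^\top\nabla\psi_j\ge1/2$, and $|\psi_j(y_a^0)|\le B$ for all $a\in\E$.
\item At a point at distance at least $\rho$ from every $y_a^0$, at most one $j$ has $|\psi_j|<4\kappa B$.
\end{enumerate}
\end{lemma}

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[B,\infty)$.
For $j=0,\dots,\nu_\delta$, the family $\mathcal F_j$ consists of \eqref{eq:pair} and, for every $\delta$-jamming chain $P$, the barrier
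\begin{equation}\label{eq:chain}
h_{j,P}=\sum_{\text{robots }i\text{ of }P}\chi\big(|\psi_j(q_i)|-r(y)\big)-\frac12,\qquad
r(y)=\kappa\Big(2B+\sqrt{B^2+\|y-y^0\|^2}\Big),
\end{equation}
where $\|y-y^0\|^2=\sum_a\|y_a-y_a^0\|^2$.
The slab $\{|\psi_j|<r(y)\}$ widens as the entities leave their initial positions.

\section{Existence and Number of Certificates}\label{sec:theory}

Complete proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Certificates give filters]\label{lem:cert}
The configurations certified by one certificate are protected by one convex filter and form a continuously safe set.
Hence $\Mcert\ge\max\{\Mfilt,\Mcont\}$.
\end{lemma}

\begin{theorem}[Number of certificates]\label{thm:main}
Let Assumption~\ref{ass:start} hold.
\begin{enumerate}
\item For all dynamics \eqref{eq:dyn}, each of $\Mcert$, $\Mfilt$ and $\Mcont$ is at least $1+\nu$.
\item Let $\rho\ge32N\kappa B$, $0<\delta\le\min_kD_k$ and $V=2\kappa\sqrt n\,\bar v$. Let the robots be double integrators whose input sets contain the ball of radius $8V^2/\delta$ about the origin. Then $\mathcal F_0,\dots,\mathcal F_{\nu_\delta}$ are certificates, and each $p\in Q_\rho$ is certified by one of them.
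\item If $\rho\ge32N\kappa B$ and no chain is tight, then for double integrators whose input sets contain a sufficiently large ball about the origin,
\[
\Mcert=\Mfilt=\Mcont=1+\nu .
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.}
For part~1, place the robots of $\nu$ disjoint jamming chains on concentric spheres around the first entity of their chain.
These starts form a product of spheres, and each chain defines a cohomology class on it.
A safe motion cannot have the chain straight when its ends are close, so the class vanishes on the starts that one filter protects.
The product of the $\nu$ classes is nonzero, so $\nu$ filters do not suffice.
For part~2, each cluster of nearly touching robots moves rigidly, with its entity if it has one and otherwise so that no robot reenters the slab.
The chain barriers ensure that no cluster has two entities.
At the start, the $1+\nu_\delta$ slabs hold disjoint sets of robots, so one of them holds no $\delta$-jamming chain.\hfill$\square$

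\medskip
Part~1 also bounds the depth of a violation.
If $L_P/\Lambda_P<\lambda<1$, the chain $P$ still jams when all keep-outs are multiplied by $\lambda$.
Every convex filter therefore has a trajectory from rest in $Q_\rho$ along which some link is shorter than $\lambda D_k$.

\begin{theorem}[Conflict-free pairwise barriers]\label{thm:pair}
Let $0<\delta\le\min_kD_k$, $\nu_\delta=0$ and $V\ge\bar v$.
Let the robots be double integrators whose input sets contain the ball of radius $8V^2/\delta$ about the origin.
\begin{enumerate}
\item The pairwise family \eqref{eq:pair} is a certificate.
\item Every QP \eqref{eq:qp} is feasible on the set $\X$ of this certificate. A trajectory that starts in $\X$ and obeys the constraints of these QPs stays in $\X$ under every behavior in $\Y$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:pair} does not use Assumption~\ref{ass:start}, and its barriers do not depend on $y^0$.
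For a given margin $\delta$, the acceleration required by either theorem is independent of the number of robots.

\begin{corollary}[Completeness of pairwise barriers]\label{cor:complete}
If Assumption~\ref{ass:start} holds and no chain is tight, the following are equivalent.
\begin{enumerate}
\item For some dynamics \eqref{eq:dyn}, one convex filter protects all of $Q_\rho$.
\item No chain jams.
\item For double integrators whose input sets contain a sufficiently large ball about the origin, a pairwise family \eqref{eq:pair} is a certificate that certifies all of $Q_\rho$.
\end{enumerate}
\end{corollary}

The criterion is a longest-path condition, and it inherits the complexity of that problem.

\begin{corollary}[Complexity]\label{cor:hard}
Given a keep-out graph with two entities, zero offsets and rational keep-outs, and the rational infimum $L$ of the distance between the entities, deciding that no chain jams is coNP-complete.
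It remains coNP-hard on instances without a tight chain.
\end{corollary}

\section{Examples}\label{sec:examples}

\paragraph{Uniform teams.}
Let every robot keep $D_h$ from each of two humans and $D_r$ from every other robot, with zero offsets, and let $L$ be the infimum of the distance between the humans.
A chain of $\ell$ robots has length $2D_h+(\ell-1)D_r$.
If $\ell^\star$ is the least $\ell\ge1$ for which this exceeds $L$, then $\nu=\lfloor N/\ell^\star\rfloor$.
Under the hypotheses of part~3 of Theorem~\ref{thm:main},
\begin{equation}\label{eq:uniform}
\Mcert=1+\lfloor N/\ell^\star\rfloor .
\end{equation}
This is $N+1$ if the humans can come closer than $2D_h$, and it grows linearly in $N$ for every fixed $L$.
Table~\ref{tab:count} evaluates \eqref{eq:uniform} for the two basic keep-outs of \citet{wu2026}.
Their other axioms add links and can only increase $\nu$.
The table refers to an open floor and a separated start, which need more room than their simulated warehouse.

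\begin{table}[h]
\centering\small
\caption{Number of certificates \eqref{eq:uniform} for $D_h=0.5$\,m and $D_r=0.3$\,m.}\label{tab:count}
\begin{tabular}{lrrrr}
\toprule
Closest approach $L$ of the humans & 0\,m & 2\,m & 5\,m & 11\,m\\
\midrule
Robots needed to jam, $\ell^\star$ & 1 & 5 & 15 & 35\\
Certificates for $N=8$ & 9 & 2 & 1 & 1\\
Certificates for $N=32$ & 33 & 7 & 3 & 1\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Priorities that favor people.}
Suppose that only the robot--human keep-outs must be guaranteed.
Every chain then has one robot, so for agile robots one certificate serves any team size if $L>2D_h$.
If $L<2D_h$, the count remains $N+1$, and giving up the robot--robot keep-outs gains nothing.

\paragraph{Learning in the loop.}
Let Assumption~\ref{ass:start} hold and let some chain jam.
Then no locally Lipschitz neural barrier is a certificate for all of $Q_\rho$, whatever its size or training data.
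A policy whose closed loop depends continuously on the start violates safety, under some behavior, on a nonempty relatively open subset of $Q_\rho$.
Training may make this set small, but cannot make it empty.

\section{Conclusion}\label{sec:conclusion}

From a separated start, a robot team needs at least one certificate more than it has disjoint jamming chains.
Sufficiently agile double integrators with enough initial room need no more than that, provided that no chain is tight.
In this regime, either pairwise barriers remove all conflicts or no single barrier family does.
The constructions assume an unbounded workspace, continuous time and a fixed keep-out graph, and their constants are not optimized.
The chain barriers are centralized, depend on the initial positions of the entities, and guarantee safety without guaranteeing progress on a task.
The count at a prescribed acceleration limit, the count on a bounded floor and the case of tight chains remain open.

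\appendix

\section{Proofs}\label{app:proofs}

All partitions of unity below are locally finite and locally Lipschitz.
Such a partition exists for every open cover of a metric space.

\subsection{From certificates and filters to continuous motions}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
We use the patching argument of \citet{artstein1983}.
For $z\in\X$ let $u_z$ satisfy \eqref{eq:cbf}.
We have $\alpha(h(z))>0$, and generalized gradients are upper semicontinuous and locally bounded.
Hence $u_z$ satisfies \eqref{eq:cbf}, with $2\alpha$ in place of $\alpha$, on a neighborhood of $z$.
The inequalities are affine in $u$ and $U$ is convex, so a partition of unity gives a locally Lipschitz feedback $\pi:\X\to U$ that satisfies them with $2\alpha$.
Let $K=\{\pi\}$ on $\X$ and $K=U$ elsewhere.
This is a convex filter, because $\X$ is open in $\R^m\times\Z$.

Take a trajectory of $K$ that starts in $\X$.
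While it is in $\X$, the derivative of $h(z(t))$ equals $\xi^\top\dot z(t)$ for some $\xi\in\partial h(z(t))$ at almost every $t$, so $\dot h\ge-2\alpha(h)$.
There is a constant $C$ with $\alpha(s)\le Cs$ on $[0,h(z(0))]$, which gives $h(z(t))\ge h(z(0))e^{-2Ct}$.
By continuity, all barriers would still be positive at a first exit time from $\X$, so there is none.
Thus $K$ protects the certified configurations.
Their trajectories solve a locally Lipschitz differential equation with linear growth, so they exist for all time and depend continuously on the start.
\end{proof}

The next lemma puts Definitions~\ref{def:filter} and~\ref{def:cont} in a common form.
Its first case is the approximate-selection argument of \citet{aubin1984}.
Its second case passes from arbitrary sets to open ones, as \citet{garcia2019} does for sectional category.

\begin{lemma}[Continuous motions near a safe set]\label{lem:motion}
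Let $A$ be a set of configurations that is protected by one convex filter or is continuously safe.
Fix a behavior in $\Y$, a time $T$ and $\lambda\in(0,1)$.
Then $A$ has an open neighborhood $W$ with the following property.
For every compact $C\subset W$ there is a continuous $\Gamma:C\times[0,T]\to(\R^d)^N$ with $\Gamma(p,0)=p$ and
\begin{equation}\label{eq:relaxed}
\|\Delta_k(\Gamma(p,t))\|>\lambda D_k\qquad\text{for all }k,\ p\in C,\ t\in[0,T],
\end{equation}
where the entities are at $y(t)$.
\end{lemma}

\begin{proof}
\emph{Convex filter.}
For each integer $l\ge1$, take a partition of unity $(\beta_c)$ on $\R^m\times\Z$ with $\beta_c$ supported within distance $1/l$ of the point $c\in\R^m\times\Z$.
Choose $u_c\in K(c)$ and set $\pi_l=\sum_c\beta_cu_c$.
This feedback is locally Lipschitz with values in $U$.
Its trajectory $x_l(p,t)$ from $x^0(p)$ exists on $[0,T]$ and is continuous in $(p,t)$.

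We claim that, if $l_s\to\infty$ and $p_s\to p$, a subsequence of the paths $x_{l_s}(p_s,\cdot)$ converges uniformly to a trajectory of $K$ from $x^0(p)$.
By linear growth, the paths are uniformly bounded and uniformly Lipschitz.
Along a subsequence they converge uniformly to a path $x$, and their inputs $u_s$ converge weak-$*$ in $L^\infty$ to some $u$.
Passing to the limit in the integral equation shows that $(x,u)$ solves \eqref{eq:dyn}.
For a vector $\xi$, the function $H_\xi(z)=\max_{u'\in K(z)}\xi^\top u'$ is upper semicontinuous, since $K$ has a closed graph and $U$ is compact.
Each $u_s(t)$ is a convex combination of values of $K$ at points within $1/l_s$ of $(x_{l_s}(p_s,t),\zeta(t))$, so
\[
\limsup_s\ \xi^\top u_s(t)\le H_\xi(z(t)).
\]
Fatou's lemma on measurable subsets of $[0,T]$ gives $\xi^\top u(t)\le H_\xi(z(t))$ almost everywhere.
We apply this to a countable dense set of $\xi$.
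Since $K(z(t))$ is compact and convex, $u(t)\in K(z(t))$ almost everywhere, which proves the claim.

Now let $p\in A$.
There are an open ball $W_p$ about $p$ and an integer $l_p$ such that the configuration of $x_l(p',\cdot)$ satisfies \eqref{eq:relaxed} for all $p'\in W_p$ and $l\ge l_p$.
Otherwise the claim would give a trajectory of $K$ from $x^0(p)$ with $\|\Delta_k\|\le\lambda D_k<D_k$ for some link and time, although $p$ is protected.
Let $W=\bigcup_{p\in A}W_p$.
A compact $C\subset W$ lies in finitely many of the balls, and we take for $\Gamma$ the configuration of $x_l$, with $l$ the largest of their integers.

\emph{Continuously safe set.}
Measure configurations in the norm $\max_i\|p_i\|$, and paths by its supremum over $[0,T]$.
Choose $\eta>0$ with $4\eta<(1-\lambda)\min_kD_k$.
Let $\Gamma_0$ be the safe motion on $A$, and let $J(c)=\Gamma_0(c,\cdot)-c$ be its displacement path, which is continuous in $c\in A$.
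For each $c\in A$ choose $\varepsilon_c\in(0,\eta]$ such that $\|J(c')-J(c)\|\le\eta$ for all $c'\in A$ within $2\varepsilon_c$ of $c$.
Let $W$ be the union of the open balls with centers $c$ and radii $\varepsilon_c$, take a subordinate partition of unity $(\beta_c)$, and set
\[
\Gamma(p,\cdot)=p+\sum_c\beta_c(p)J(c).
\]
Given $p\in W$, let $c^\star$ have the largest radius among the finitely many centers with $\beta_c(p)>0$.
All these centers lie within $2\varepsilon_{c^\star}$ of $c^\star$, so $\Gamma(p,\cdot)$ is within $2\eta$ of the safe path $\Gamma_0(c^\star,\cdot)$.
Every link vector thus has norm at least $D_k-4\eta>\lambda D_k$.
\end{proof}

\subsection{The lower bound}

We use singular cohomology with coefficients in $\mathbb Z/2$ and three standard facts \citep{hatcher2002}.
First, the top class of a product of closed connected manifolds is the cup product of the pullbacks of their top classes.
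Second, the top class of a closed connected manifold of positive dimension restricts to zero on the complement of a point.
Third, for a unit vector $e_*$, the fiber bundle $SO(d)\to S^{d-1}$, $R\mapsto Re_*$, has the homotopy lifting property.

\begin{proof}[Proof of part~1 of Theorem~\ref{thm:main}]
Since $Q_\rho$ is nonempty, we may assume $\nu\ge1$.
Suppose that $Q_\rho$ is covered by sets $A_1,\dots,A_\nu$, with repetitions allowed, each of which is protected by one convex filter or is continuously safe.
By Lemma~\ref{lem:cert} it suffices to derive a contradiction.

Let $P_1,\dots,P_\nu$ be jamming chains without a common robot, and choose $\lambda$ with $\max_jL_{P_j}/\Lambda_{P_j}<\lambda<1$.
For each $j$ choose a behavior in $\Y$ and a time $T_j$ at which the ends $a,b$ of $P_j$ satisfy
\begin{equation}\label{eq:close}
\|y_b(T_j)-y_a(T_j)+o_{P_j}\|<\lambda\Lambda_{P_j}.
\end{equation}
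Let $W_j$ be the neighborhood of $A_j$ that Lemma~\ref{lem:motion} gives for this behavior, $T_j$ and $\lambda$.

\emph{Step 1, a product of spheres in $Q_\rho$.}
Number the robots of the chains $1,\dots,N'$, chain after chain and in the order of each chain.
Let $a(i)$ be the first entity of the chain of robot $i$.
For $\theta\in\Theta=(S^{d-1})^{N'}$ set
\[
p_i(\theta)=y^0_{a(i)}+i\rho\,\theta_i,\qquad i=1,\dots,N',
\]
and put the other robots at fixed positions far from these spheres, from the entities and from each other.
Two robots around the same entity lie on spheres whose radii differ by at least $\rho$.
Two robots around different entities are at least $(2N+1)\rho-2N\rho=\rho$ apart, and every robot is at least $\rho$ from every entity.
Hence $p(\theta)\in Q_\rho$.

The open sets $\{\theta:p(\theta)\in W_j\}$ cover the compact manifold $\Theta$.
Shrink them to an open cover $O_1,\dots,O_\nu$ with $p(\overline{O_j})\subset W_j$.
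Let $\mathrm{pr}_j:\Theta\to(S^{d-1})^{\ell_j}$ be the projection to the $\ell_j$ robots of $P_j$, and let $\omega_j$ be the pullback of the top class under $\mathrm{pr}_j$.
By the first fact,
\begin{equation}\label{eq:cup}
\omega_1\smile\dots\smile\omega_\nu\ne0 .
\end{equation}

\emph{Step 2, the directions of the links.}
Fix $j$.
Write the vertices of $P_j$ as $a,i_1,\dots,i_\ell,b$, and number its links $1,\dots,\ell+1$.
At time zero the link vectors are
\begin{align*}
\Delta_1&=i_1\rho\,\theta_{i_1}+[\,o_1\,],\\
\Delta_k&=i_k\rho\,\theta_{i_k}+[\,o_k-i_{k-1}\rho\,\theta_{i_{k-1}}\,],\qquad 2\le k\le\ell,\\
\Delta_{\ell+1}&=(y_b^0-y_a^0)+[\,o_{\ell+1}-i_\ell\rho\,\theta_{i_\ell}\,].
\end{align*}
In each line the bracket is strictly shorter than the first term, because $\|o_k\|<\rho$, $i_k=i_{k-1}+1$ and $\|y_b^0-y_a^0\|\ge(2N+1)\rho$.
For $t\in[-1,0]$, define $\Delta_k(\theta,t)$ by multiplying the bracket by $1+t$.
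For $t\in[0,T_j]$, let $\Delta_k(\theta,t)$ be the link vector along the motion that Lemma~\ref{lem:motion} gives for $C=p(\overline{O_j})$.
These vectors never vanish, so their directions are continuous maps
\[
E_k:O_j\times[-1,T_j]\to S^{d-1},\qquad k=1,\dots,\ell+1 .
\]
At $t=-1$ we have $(E_1,\dots,E_\ell)=\mathrm{pr}_j$, and $E_{\ell+1}$ is the constant direction $e_*$ of $y_b^0-y_a^0$.

At $t=T_j$ the $\ell+1$ directions are never all equal.
If they were, \eqref{eq:sum} and \eqref{eq:relaxed} would give
\[
\|y_b(T_j)-y_a(T_j)+o_{P_j}\|=\sum_{k=1}^{\ell+1}\|\Delta_k\|>\lambda\Lambda_{P_j},
\]
which contradicts \eqref{eq:close}.

\emph{Step 3, the class $\omega_j$ vanishes on $O_j$.}
By the third fact there is a continuous $R:O_j\times[-1,T_j]\to SO(d)$ with $R(\cdot,-1)=\mathrm{Id}$ and $Re_*=E_{\ell+1}$.
Then
\[
\big(R^{-1}E_1,\dots,R^{-1}E_\ell\big):\ O_j\times[-1,T_j]\to(S^{d-1})^\ell
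\]
is a homotopy that starts at $\mathrm{pr}_j|_{O_j}$.
By Step~2, it ends at a map that omits the point $(e_*,\dots,e_*)$.
By the second fact, $\omega_j|_{O_j}=0$.

\emph{Step 4, the contradiction.}
By the exact sequence of the pair, $\omega_j$ is the image of a class in $H^*(\Theta,O_j)$.
The sets $O_j$ are open, so the cup product of these classes lies in $H^*(\Theta,\bigcup_jO_j)=H^*(\Theta,\Theta)=0$.
Its image in $H^*(\Theta)$ is $\omega_1\smile\dots\smile\omega_\nu$, which contradicts \eqref{eq:cup}.
\end{proof}

The proof uses only the starts $p(\theta)$.
The lower bound therefore also holds for any set of starts that contains them, and under additional constraints such as walls.

\subsection{Pairwise barriers and the per-agent filter}

In the rest of the appendix, the parameters are those of Section~\ref{sec:method}, and every $U_i$ contains the ball of radius $8V^2/\delta=2V/\tau$ about the origin.
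Call a link a \emph{contact} if $h_k<\delta/2$, that is, $\|\Delta_k(q)\|<D_k+\delta$.
A \emph{cluster} is a connected component of the graph of contacts on $\I\cup\E$.

\begin{lemma}[Rigid motion of clusters]\label{lem:cluster}
Consider a state with $\zeta\in\Z$ at which all barriers \eqref{eq:pair} are positive.
\begin{enumerate}
\item The state is safe.
\item If a cluster contains two entities, some $\delta$-jamming chain consists of contacts.
\item Assign to each vertex $a$ a vector $w_a$ of norm at most $V$, constant on each cluster, with $w_a=\dot y_a$ for every entity. Then the inputs $u_i=(w_i-v_i)/\tau$ are admissible, give $\dot q_i=w_i$, and give $\dot h\ge-h/\tau$ for all barriers \eqref{eq:pair}.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.}
We have $\|q_i-p_i\|<\tau V=\delta/4$, so $\|\Delta_k(p)\|\ge\|\Delta_k(q)\|-\delta/2>D_k$.

\emph{Part 2.}
Take a shortest path of contacts between two distinct entities.
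Its inner vertices are robots, and it has at least one because no link joins two entities, so it is a chain $P$.
Since $\zeta\in\Z$, identity \eqref{eq:sum} applied to $q$ gives
\[
L_P\le\|y_b-y_a+o_P\|\le\sum_{k\in P}\|\Delta_k(q)\|<\Lambda_P+(\ell+1)\delta .
\]

\emph{Part 3.}
For any $w_i$ with $\|w_i\|\le V$, the input $u_i=(w_i-v_i)/\tau$ gives $\dot q_i=w_i$ and
\begin{equation}\label{eq:speed}
\|u_i\|\le\frac{2V}{\tau},\qquad
\dot h_i^{\mathrm v}=\frac{2\|v_i\|^2-2v_i^\top w_i}{\tau}\ge\frac{\|v_i\|^2-\|w_i\|^2}{\tau}\ge-\frac{h_i^{\mathrm v}}{\tau}.
\end{equation}
The two ends of a contact move with the same velocity, so $\dot h_k=0$.
Every other link has $h_k\ge\delta/2$, so $\dot h_k\ge-2V=-\delta/(2\tau)\ge-h_k/\tau$.
The accelerations of the entities do not enter these derivatives.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
The barriers \eqref{eq:pair} are continuous, and they are smooth where they are positive.
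Since $\nu_\delta=0$, Lemma~\ref{lem:cluster} shows that every state of $\X$ is safe and that each of its clusters contains at most one entity.

\emph{Part 1.}
Give each cluster the velocity of its entity, or zero if it has none.
These velocities have norm at most $\bar v\le V$, so part~3 of Lemma~\ref{lem:cluster} yields \eqref{eq:cbf}.

\emph{Part 2.}
Let $w_i=\bar vF_i/\|F_i\|$, or $w_i=0$ if $F_i=0$.
The input $u_i=(w_i-v_i)/\tau$ satisfies the first constraint of \eqref{eq:qp}.
By \eqref{eq:speed} it is admissible and satisfies the second.

For invariance, define $F_a=-\nabla_{q_a}\Phi$ for the entities as well.
Only contacts contribute to these gradients, and each contact contributes opposite vectors to its two ends.
The vectors $F$ therefore sum to zero over each cluster.
As a cluster has at most one entity, $\sum_{a\in\E}\|F_a\|\le\sum_{i\in\I}\|F_i\|$.
While the state is in $\X$, the first constraint of \eqref{eq:qp} gives
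\[
\dot\Phi=-\sum_{i\in\I}F_i^\top\dot q_i-\sum_{a\in\E}F_a^\top\dot y_a
\le\frac N\tau-\bar v\sum_{i\in\I}\|F_i\|+\bar v\sum_{a\in\E}\|F_a\|\le\frac N\tau .
\]
On a bounded time interval $\Phi$ thus stays bounded, so each $h_k$ stays above a positive constant.
The second constraint gives $h_i^{\mathrm v}(t)\ge h_i^{\mathrm v}(0)e^{-t/\tau}$.
Hence there is no first exit time from $\X$.
\end{proof}

\subsection{Slabs and the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
Take $n^2$ lines through the origin of a fixed plane, spaced at angles $\pi/n^2$.
Each line spanned by a difference $y_a^0-y_b^0$ makes an angle below $\pi/(2n^2)$ with at most one of them.
There are fewer than $n^2$ pairs of entities, so one of the $n^2$ lines makes an angle of at least $\pi/(2n^2)$ with all differences.
Let $e$ be a unit vector along it, and write $p'$ for the projection of a point $p\in\R^d$ to $e^\perp$.
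Since $\cot(\pi/(2n^2))\le n^2$,
\[
|e^\top(y_a^0-y_b^0)|\le n^2\,\|(y_a^0-y_b^0)'\| .
\]
The function $\min_a\big(e^\top y_a^0+n^2\|p'-(y_a^0)'\|\big)$ on $e^\perp$ is therefore $n^2$-Lipschitz and takes the value $e^\top y_a^0$ at $(y_a^0)'$.
Mollifying it gives a smooth $n^2$-Lipschitz function $G$ with $|G((y_a^0)')-e^\top y_a^0|\le B$ for all $a$.

The balls of radius $\rho$ about the points $y_a^0$ are disjoint.
Choose a smooth $s:\R^d\to[0,1]$ that vanishes at their centers, equals $1$ outside the open balls, and has $\|\nabla s\|\le2/\rho$.
Set
\[
\psi_j(p)=e^\top p-G(p')-8\kappa Bj\,s(p),\qquad j=0,\dots,N .
\]
The gradient of the last term has norm at most $16\kappa BN/\rho\le1/2$.
Hence $\psi_j$ has Lipschitz constant at most $1+n^2+1/2\le\kappa$, and $e^\top\nabla\psi_j\ge1/2$.
Also $|\psi_j(y_a^0)|\le B$, which completes part~1.
Where $s=1$, the values of two different $\psi_j$ differ by at least $8\kappa B$, which gives part~2.
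\end{proof}

\begin{proof}[Proof of parts~2 and~3 of Theorem~\ref{thm:main}]
Since $\nu_\delta\le N$, Lemma~\ref{lem:slab} provides all functions $\psi_j$ that are used.
We have $r(y)\ge r(y^0)=3\kappa B$ and, for $\zeta\in\Z$,
\begin{equation}\label{eq:rdot}
|\dot r|\le\kappa\sqrt n\,\bar v=V/2 .
\end{equation}
Each summand of \eqref{eq:chain} vanishes where $|\psi_j(q_i)|\le3\kappa B$, so the chain barriers are smooth.
If $\|q_i-y_a\|\le B$ for some entity $a$, then part~1 of Lemma~\ref{lem:slab} gives
\begin{equation}\label{eq:inside}
|\psi_j(q_i)|\le B+\kappa\big(B+\|y_a-y_a^0\|\big)<r(y).
\end{equation}
The two ends $a,b$ of a contact satisfy $\|q_a-q_b\|<D_k+\delta+\|o_k\|\le\rho_0$.
Vertices joined by a path of at most $N+1$ contacts are thus within $B$ of each other.

\emph{Each $\mathcal F_j$ is a certificate.}
Take a state with $\zeta\in\Z$ at which all barriers of $\mathcal F_j$ are positive.
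It is safe by Lemma~\ref{lem:cluster}.
If a cluster contained two entities, some $\delta$-jamming chain $P$ would consist of contacts.
All its robots would satisfy \eqref{eq:inside}, giving $h_{j,P}=-1/2$.
So every cluster has at most one entity, hence at most $N+1$ vertices and diameter at most $B$.

Call robot $i$ \emph{outer} if $|\psi_j(q_i)|\ge r(y)$.
By \eqref{eq:inside}, a cluster with an entity has no outer robot.
On one cluster, $\psi_j$ varies by at most $\kappa B<2r(y)$, so it has the same sign at all outer robots of the cluster.
Give each cluster the velocity
\[
w=\begin{cases}
\dot y_a&\text{if it contains the entity }a,\\
\operatorname{sign}(\psi_j(q_i))\,Ve&\text{if it contains an outer robot }i,\\
0&\text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:cluster}, the corresponding inputs are admissible and satisfy \eqref{eq:cbf} for the barriers \eqref{eq:pair}.
For a robot that is not outer, $\chi'$ vanishes at $|\psi_j(q_i)|-r(y)$.
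For an outer robot, part~1 of Lemma~\ref{lem:slab} and \eqref{eq:rdot} give
\[
\frac{d}{dt}\big(|\psi_j(q_i)|-r(y)\big)=V\,e^\top\nabla\psi_j(q_i)-\dot r\ge0 .
\]
Since $\chi'\ge0$, we obtain $\dot h_{j,P}\ge0\ge-h_{j,P}/\tau$ for every chain barrier.
So $\mathcal F_j$ is a certificate.

\emph{The certificates cover $Q_\rho$.}
Let the robots be at rest at $p\in Q_\rho$, so that $q=p$.
The barriers \eqref{eq:pair} are positive, because $\|\Delta_k(p)\|\ge\rho-\|o_k\|\ge2D_k>D_k+\delta/2$.
By part~2 of Lemma~\ref{lem:slab}, the sets
\[
\I_j=\{i\in\I:\ |\psi_j(p_i)|<4\kappa B\},\qquad j=0,\dots,\nu_\delta,
\]
are pairwise disjoint.
If each contained all robots of some $\delta$-jamming chain, there would be $\nu_\delta+1$ such chains without a common robot.
Hence, for some $j$, every $\delta$-jamming chain $P$ has a robot $i\notin\I_j$.
This robot has $|\psi_j(p_i)|-r(y^0)\ge\kappa B\ge B$, so $h_{j,P}\ge1/2$.
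Thus $\mathcal F_j$ certifies $p$, which proves part~2.

\emph{Part 3.}
Choose $\delta\in(0,\min_kD_k]$ with $\nu_\delta=\nu$.
Part~2 gives $\Mcert\le1+\nu$, and part~1 and Lemma~\ref{lem:cert} give the three equalities.
\end{proof}

\subsection{Completeness and complexity}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
Statement~1 means $\Mfilt=1$, which forces $\nu=0$ by part~1 of Theorem~\ref{thm:main}.
If $\nu=0$ and no chain is tight, then $\nu_\delta=0$ for some $\delta\in(0,\min_kD_k]$, and Theorem~\ref{thm:pair} applies with $V=\bar v$.
The barriers \eqref{eq:pair} are positive at rest on $Q_\rho$ because $\rho\ge\rho_0$, so statement~3 holds.
Statement~3 implies statement~1 by Lemma~\ref{lem:cert}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
A chain with $\Lambda_P>L$ can be checked in polynomial time, so the problem is in coNP.
Given a graph on $N$ vertices, make its vertices robots and its edges links, and link both entities to every robot.
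Set all keep-outs to $1$ and $L=N+1/2$.
A chain of $\ell$ robots has length $\ell+1$, so no chain is tight, and a chain jams exactly when $\ell=N$.
Hence some chain jams if and only if the graph has a Hamiltonian path, which is NP-complete to decide.
\end{proof}

\end{document}
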